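\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage,times}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}^{d-1}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\dotp}[2]{\langle #1,#2\rangle}
\newcommand{\ninf}[1]{\|#1\|_\infty}
\newcommand{\poly}{\mathrm{poly}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{An Occam's Razor for $L_\infty$-recovery: A Near-Optimal Sample Complexity Bound for All Log-Concave Random Fields}
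\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A random function that can be described with $n$ bits can be learned in average error from a number of samples linear in $n$. For the $L_\infty$-error this principle fails, because $n$ bits can hide a spike among $2^n$ locations. Dong and Ma showed that certain Gaussian fields on the sphere escape this obstruction. We prove that every log-concave random field, on every compact domain, escapes it. If $n$ bits describe the field to $L_\infty$-accuracy $\epsilon$, then kernel ridge regression on $\widetilde O(n^2(1+\sigma^2/\epsilon^2))$ i.i.d.\ samples with noise level $\sigma$ has $L_\infty$-error $\widetilde O(\epsilon)$. The inputs are drawn from one fixed distribution, which is uniform for isotropic fields. Neither the dimension nor the size of the domain enters the bound, even through a logarithm. The bound is optimal up to logarithmic factors at every noise level, among all adaptive algorithms. As a consequence, a log-concave field admits $L_\infty$-recovery from polynomially many noisy samples if and only if its description length is polynomial. The main new tool is a comparison theorem for suprema of log-concave fields in which description length replaces dimension.
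\end{abstract}

\section{Introduction}\label{sec:intro}

A learned model that is passed to an optimizer, a planner or an adversary will be evaluated at its worst inputs. The relevant loss is then the $L_\infty$-error $\ninf{f-g}=\sup_{x\in D}|f(x)-g(x)|$ between the ground-truth $f$ and the estimate $g$ on the domain $D$. This paper asks when that error can be made small with polynomially many samples.

For average errors there is a general answer, known as Occam's razor: a function with a short description can be learned from few samples \citep{behw,yb}. No such principle holds for the $L_\infty$-error. The indicator of a uniformly random point in a set of size $2^n$ has an $n$-bit description, but finding the point takes $\Omega(2^n)$ queries. Spikes of this kind occur in two-layer neural networks and in balls of reproducing kernel Hilbert spaces (RKHS), and they lead to exponential lower bounds for these classes \citep{dym,dm,sbc}.

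\citet{dm} proposed to get around the lower bounds by taking the ground-truth to be random. They proved a polynomial sample complexity bound for isotropic Gaussian fields on the sphere $\Sp$ whose spectrum decays fast enough. Their proof shows that no spherical harmonic component of such a field is spiky, and they asked whether this holds for other distributions, in particular for random two-layer networks. Behind these questions is a broader one: \emph{which random functions can be recovered in $L_\infty$, and what determines the number of samples?}

We answer this question, up to polynomial factors, for all log-concave priors. This class contains every Gaussian field, random series with uniform or Laplace coefficients, and the uniform distribution on any finite-dimensional compact convex set of functions. It is closed under conditioning on convex constraints such as monotonicity or a norm bound. The quantity that governs recovery turns out to be the \emph{description length}
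\begin{align}\label{eq:H}
H_f(\epsilon)=\min\Big\{\ln|\calC| \;:\; \calC\subset C(D)\text{ finite},\ \ \E\min_{c\in\calC}\ninf{f-c}\le\epsilon\Big\}.
\end{align}
This is the number of nats needed by an encoder who sees all of $f$. It is at most the metric entropy of any class that contains $f$, and its definition does not involve sampling.

Our main result (Theorem~\ref{thm:main}) is that log-concavity restores Occam's razor. If $H_f(\epsilon)\le n$, then kernel ridge regression on
\[
m=O\big(n^2(\sigma^2/\epsilon^2+\ln n)\big)
\]
i.i.d.\ samples with noise level $\sigma$ has $L_\infty$-error $O(\epsilon\ln^4m)$. The inputs come from a distribution that depends only on the prior and on $\epsilon$. For isotropic fields it is the uniform distribution, as in \citet{dm}. We assume no smoothness beyond continuity, no spectral decay and no independence.

Two lower bounds complete the picture. The sample size cannot be improved by more than logarithmic factors, even by adaptive algorithms and even when $\sigma=0$ (Theorem~\ref{thm:tight}). Moreover, every individual prior needs about $H_f(4\epsilon)$ noisy samples (Theorem~\ref{thm:converse}). Polynomial description length is therefore necessary and sufficient, and a passive linear estimator succeeds whenever any algorithm does (Corollary~\ref{cor:char}). For example, \emph{every} log-concave prior on norm-bounded two-layer ReLU networks, of any width and with biases, can be recovered from $\widetilde O(d^2/\epsilon^6)$ samples (Corollary~\ref{cor:classes}).

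The difficulty is that a linear estimator only controls the covariance of its error. The usual passage from covariance to supremum is a union bound, which loses a power of the metric entropy of the domain. That loss is polynomial in $d$ on the sphere and unbounded in general. Replacing the error by a Gaussian field does not help: $N$ independent uniform variables have a bounded maximum, whereas their Gaussian counterparts have a maximum of order $\sqrt{\ln N}$. We prove instead that covariance domination between two log-concave fields implies domination of their suprema, up to a polylogarithm of the \emph{description length} (Theorem~\ref{thm:compare}). The proof uses a diffusion from the theory of moment measures. It shrinks linear functions by a constant factor, and it maps all functions of $n$ given bits close to a space of dimension $n^{O(\ln n)}$.

Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:prelim} collects the tools we use. Section~\ref{sec:main} states and proves the upper bound, and Section~\ref{sec:lower} gives the lower bounds.

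\paragraph{Additional notations.} The domain $D$ is a compact metric space, possibly finite. A \emph{field} is a random element of $C(D)$. We write $\bar f$ for the mean of a field $f$ and $K_f$ for its covariance kernel. The relation $K_Y\preceq K_Z$ means that $K_Z-K_Y$ is a positive semi-definite kernel. A sample at $x_i$ is $y_i=f(x_i)+\sigma\xi_i$, where $\sigma\ge0$ and the $\xi_i\sim\calN(0,1)$ are independent of each other and of $f$. An adaptive algorithm chooses each $x_i$ using the earlier samples and outputs an element of $C(D)$. Euclidean and Hilbert norms are written $|\cdot|$. The letter $C$ denotes absolute constants that may change between occurrences, and $a\lesssim b$ means $a\le Cb$. The notation $\widetilde O$ hides polylogarithmic factors.

\section{Related Works}\label{sec:related}

The closest work is that of \citet{dm}. Their general theorem applies to functions whose harmonic components decay and have small $L_\infty/L_2$ ratios, and they verify both conditions for Gaussian fields. We obtain recovery guarantees without establishing either condition.

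\paragraph{Gaussian processes and Bayesian nonparametrics.} For Gaussian priors, information gain bounds the posterior variance under adaptive sampling, and a union bound over the domain gives uniform guarantees \citep{skks}. Entropy, small-ball probabilities and approximation by arbitrary linear measurements are closely related for Gaussian measures \citep{kl,ll}. For general priors, a lower bound on the mass of a small ball is the standard route to posterior contraction in average errors \citep{ggv}. Contraction in $L_\infty$ has been proved for structured priors such as wavelet series \citep{castillo}. We know of no earlier bound on the sample complexity of $L_\infty$-recovery in terms of description length alone.

\paragraph{Worst-case $L_\infty$-recovery.} \citet{nu} show that exact function values are nearly as useful as arbitrary linear measurements for uniform recovery in an RKHS. \citet{vmvv} determine the $L_\infty$ sample complexity of low-degree and sparse Boolean polynomials. These are minimax results, so they cannot give polynomial bounds for classes that contain spikes.

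\paragraph{Misspecified linear models.} Suppose $f$ is uniformly $\epsilon$-close to a $p$-dimensional space. In the worst case, polynomially many queries only give error about $\epsilon\sqrt p$ \citep{dkwy,lsw}, which is a well-known obstacle in bandits and reinforcement learning. \citet{ms} reduce the amplification for kernels with special spectral structure. We make it polylogarithmic for arbitrary features, on average over any log-concave prior.

\paragraph{Suprema of log-concave processes.} \citet{el} and \citet{bk} compare log-concave and Gaussian vectors up to logarithms of the dimension. We apply their theorem after a dimension reduction. Dimension reduction was proposed as a route to Sudakov minoration by \citet{mmp}; see \citet{bmm} and \citet{zhang} for recent dimension-free results on minoration and on moments of norms. Smoothing a norm by a hypercontractive semigroup is an idea we take from the Gaussian setting \citep{ptv}. The diffusion that replaces the Ornstein--Uhlenbeck process here comes from \citet{cek}, \citet{kol} and \citet{kla}.

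\section{Preliminaries on Log-Concave Measures}\label{sec:prelim}

A random vector is \emph{log-concave} if it has a log-concave density on some affine subspace. It is \emph{isotropic} if it is centered with identity covariance. (For a field on the sphere, isotropic means rotation invariant in law.) A field is log-concave if all its finite-dimensional marginals are. The following properties are classical; see \citet{borell} and \citet{bgvv}.

\begin{fact}\label{fact:basic}
Log-concavity is preserved by affine maps, independent products, weak limits, and conditioning on a closed convex set of positive probability. If $W$ is log-concave and $p$ is a seminorm, then $c\mapsto\Pr(p(W-c)\le r)$ is log-concave for each $r$, and
\begin{align}\label{eq:borell}
(\E\, p(W)^q)^{1/q}\le Cq\,\E\, p(W)<\infty\qquad\text{for all }q\ge1.
\end{align}
The same statements hold for log-concave fields, with $p=\ninf{\cdot}$.
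\end{fact}

Let $W$ be centered and log-concave with $\Cov W\preceq I$, and consider at most $e^n$ vectors $w_j$, where $n\ge2$. Applying Eq.~\eqref{eq:borell} with $q=n$ gives
\begin{align}\label{eq:max}
\Big(\E\max_j\dotp{W}{w_j}^2\Big)^{1/2}\le\Big(\sum_j\E|\dotp{W}{w_j}|^n\Big)^{1/n}\lesssim n\max_j|w_j|.
\end{align}

We use two deep results. The first is the solution of the slicing problem.

\begin{theorem}[\citealp{kle}]\label{thm:slicing}
The density of an isotropic log-concave vector $W$ in $\R^k$ is at most $C^k$.
\end{theorem}

A Euclidean ball of radius $r\sqrt k$ in $\R^k$ has volume at most $(2\pi er^2)^{k/2}$. Hence there is an absolute constant $c_0>0$ such that
\begin{align}\label{eq:smallball}
\Pr\big(|W-w|^2\le2c_0k\big)\le e^{-k}\qquad\text{for every }w\in\R^k.
\end{align}

\begin{theorem}[\citealp{el}; {\citealp[Corollary 1.6]{bk}}]\label{thm:bk}
Let $W$ be isotropic and log-concave in $\R^M$, let $G$ be a standard Gaussian vector, and let $p$ be a seminorm. Then $\E\,p(W)$ and $\E\,p(G)$ are within a factor $C\ln(M+1)$ of each other.
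\end{theorem}

For centered Gaussian vectors, $\E\,p$ is monotone in the covariance by Jensen's inequality. Two applications of Theorem~\ref{thm:bk} therefore show that centered log-concave vectors $W,W'$ in $\R^M$ satisfy
\begin{align}\label{eq:finitecompare}
\Cov W\preceq\Cov W'\quad\Longrightarrow\quad\E\,p(W)\lesssim\ln^2(M+1)\,\E\,p(W').
\end{align}

\paragraph{A noise operator for log-concave measures.} Call a probability measure $\mu=e^{-V}dy$ on $\R^N$ \emph{regular} if it is centered, $V$ is smooth, and $\alpha I\preceq\nabla^2V\preceq\beta I$ for some $0<\alpha\le\beta<\infty$. The conclusions of the next lemma do not depend on $\alpha$, $\beta$ or $N$.

\begin{lemma}\label{lem:semigroup}
For every regular $\mu$ there is a self-adjoint Markov semigroup $P_t=e^{tL}$ on $L_2(\mu)$ such that, for all $t\ge0$,
\begin{itemize}
\item[(a)] $P_t\ell=e^{-t}\ell$ for every linear function $\ell$;
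\item[(b)] $\|P_tg\|_{L_2(\mu)}\le\|g\|_{L_{1+e^{-t}}(\mu)}$ for every $g\in L_2(\mu)$.
\end{itemize}
\end{lemma}

This lemma assembles known facts about moment measures. We prove it in Appendix~\ref{app:semigroup}.

\section{Main Results}\label{sec:main}

Our estimator, Alg.~\ref{alg:main}, is kernel ridge regression with the covariance of the prior as its kernel. For fixed inputs, $\hat f(x)$ is the affine function of the labels that predicts $f(x)$ with the least mean squared error. For non-Gaussian priors it is in general not the posterior mean.

\begin{algorithm}[ht]
\caption{$L_\infty$-recovery via Kernel Ridge Regression}\label{alg:main}
\textbf{Parameters:} mean $\bar f$, covariance $K_f$, noise level $\sigma$, input distribution $\nu$, sample size $m$.
\begin{algorithmic}[1]
\State Draw $x_1,\dots,x_m$ independently from $\nu$ and observe $y_i=f(x_i)+\sigma\xi_i$.
\State Compute $\gamma\gets\big([K_f(x_i,x_j)]_{i,j}+\sigma^2I\big)^{+}[y_i-\bar f(x_i)]_i$, where $+$ denotes the pseudo-inverse.
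\State \textbf{Return} $\hat f=\bar f+\sum_{i=1}^m\gamma_iK_f(x_i,\cdot)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $f$ be a log-concave field on $D$, let $\epsilon>0$, and let $n\ge\max\{2,H_f(\epsilon)\}$. There is a distribution $\nu$ on $D$ with the following property. For every $\sigma\ge0$, $\delta\in(0,1/2]$ and
\begin{align}\label{eq:m}
m\ge Cn^2\Big(\frac{\sigma^2}{\epsilon^2}+\ln\frac n\delta\Big),
\end{align}
with probability at least $1-\delta$ over the inputs, the output of Alg.~\ref{alg:main} satisfies
\[
\E\big[\ninf{f-\hat f}\,\big|\,x_1,\dots,x_m\big]\le C\epsilon\ln^4m.
\]
If the law of $f$ is invariant under a compact group that acts continuously and transitively on $D$, then $\nu$ can be taken to be the invariant probability measure.
\end{theorem}

By Eq.~\eqref{eq:borell}, the error is also at most $C\epsilon\ln^4(m)\ln(1/\delta)$ with probability at least $1-2\delta$. For isotropic fields on the sphere, the algorithm needs only uniform samples and one linear solve. In general, $\nu$ solves an optimal design problem defined by the prior, and we make no claim about the cost of computing it.

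Together with the lower bound in Theorem~\ref{thm:converse}, the theorem characterizes polynomial sample complexity.

\begin{corollary}\label{cor:char}
Let $\sigma=1$, and let $(f_d)_{d\ge1}$ be log-concave fields on arbitrary compact domains with $\E\ninf{f_d}\le\poly(d)$. The following are equivalent, where $\epsilon$ ranges over $(0,1/2)$.
\begin{itemize}
\item[(a)] Some adaptive algorithm has expected $L_\infty$-error at most $\epsilon$ using $\poly(d,1/\epsilon)$ samples.
\item[(b)] $H_{f_d}(\epsilon)\le\poly(d,1/\epsilon)$.
\item[(c)] For a suitable $\nu$, Alg.~\ref{alg:main} has expected $L_\infty$-error at most $\epsilon$ using $\poly(d,1/\epsilon)$ samples.
\end{itemize}
For isotropic fields on $\Sp$, the distribution in (c) can be taken to be uniform.
\end{corollary}

The central step in the proof of Theorem~\ref{thm:main} is the following comparison. It is a version of Eq.~\eqref{eq:finitecompare} in which the dimension does not appear.

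\begin{theorem}\label{thm:compare}
Let $Y,Z$ be centered log-concave fields on $D$ with $K_Y\preceq K_Z$. If $n\ge\max\{2,H_Y(\epsilon)\}$, then
\[
\E\ninf Y\le8\epsilon+C\ln^4(n)\,\E\ninf Z.
\]
\end{theorem}

The factor in Theorem~\ref{thm:bk} is the Kannan--Lov\'asz--Simonovits constant times $\sqrt{\ln M}$. A proof that this constant is bounded is presented in the recent preprint of \citet{bkl}. With it, $\ln^4$ becomes $\ln^2$ in Theorems~\ref{thm:main} and~\ref{thm:compare}. We do not rely on that result.

\subsection{Instantiation of Theorem~\ref{thm:main} on Neural Networks and Other Classes}

To apply Theorem~\ref{thm:main}, it is enough to bound a covering number of the support of the prior.

\begin{corollary}\label{cor:classes}
Let $\sigma=1$ and $\epsilon\in(0,1/2)$, and let $f$ be any log-concave field with values in a class $\calF$. For a suitable $\nu$, Alg.~\ref{alg:main} has expected $L_\infty$-error at most $\epsilon$ with the following sample sizes.
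\begin{itemize}
\item[(a)] $\widetilde O(d^2/\epsilon^6)$, if $\calF\subset C(\Sp)$ is the closed convex hull of the neurons $\pm\mathrm{ReLU}(w^\top x+b)$ with $|w|\le1$ and $|b|\le1$.
\item[(b)] $\widetilde O(d^2/\epsilon^6)$, if $\calF$ is the unit ball of an RKHS on $\Sp$ whose feature map is bounded by $1$ and $\poly(d)$-Lipschitz.
\item[(c)] $\poly(d,1/\epsilon)$, if $\calF$ is a class of functions $\{0,1\}^d\to[-1,1]$ whose fat-shattering dimension at every scale $s$ is at most $\poly(d,1/s)$.
\end{itemize}
\end{corollary}

Part (a) covers networks with arbitrarily many fixed hidden neurons and any log-concave distribution of output weights on the $\ell_1$ ball. The worst-case sample complexity of this class is exponential in $d$ \citep{dym,dm}. The hypothesis of part (c) is the usual condition for distribution-free learning in average error \citep{abch}. Thus, on the Boolean cube, the condition that gives polynomial $L_2$-recovery also gives polynomial $L_\infty$-recovery under every log-concave prior. Both corollaries are proved in Appendix~\ref{app:cor}.

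Theorem~\ref{thm:main} also applies to misspecified linear models. Suppose $f$ is log-concave and $\E\dist(f,U)\le\epsilon$ for a $p$-dimensional subspace $U\subset C(D)$. Lemma~\ref{lem:round} gives $H_f(2\epsilon)\lesssim p\ln(2+\E\ninf f/\epsilon)$. So $\widetilde O(p^2(1+\sigma^2/\epsilon^2))$ samples give error $\widetilde O(\epsilon)$, in place of the worst-case $\epsilon\sqrt p$.

\subsection{Proof of Theorem~\ref{thm:main}}

We construct a log-concave field with supremum $O(\epsilon)$ whose covariance dominates that of the error $f-\hat f$, and then apply Theorem~\ref{thm:compare}. The field has two parts. The first is the prior conditioned on a small ball, which handles all but $O(n)$ directions. The second is a Gaussian field of rank $O(n)$, which the samples make small.

Subtracting the mean, we assume $\bar f=0$. Let $\calH$ be the closed span of the random variables $f(x)$ in $L_2$. We write $v_x$ for $f(x)$ viewed as a vector in $\calH$, so that $K_f(x,x')=\dotp{v_x}{v_{x'}}$. The map $x\mapsto v_x$ is continuous by dominated convergence. Fix a codebook $\calC$ with $|\calC|\le e^n$ and $\E\dist(f,\calC)\le\epsilon$.

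\paragraph{Step 1: conditioning on a ball shrinks few directions.} By Markov's inequality and the pigeonhole principle, there is $c\in\calC$ such that the event $A=\{\ninf{f-c}\le2\epsilon\}$ has probability at least $e^{-n}/2$. Let $Z_0$ have the conditional law of $f-\E[f\mid A]$ given $A$. It is a centered log-concave field with $\ninf{Z_0}\le4\epsilon$.

Define a bounded positive operator $S$ on $\calH$ by $\dotp{u}{Su}=\Var(u\mid A)$, so that $K_{Z_0}(x,x')=\dotp{v_x}{Sv_{x'}}$. Let $E$ be the spectral subspace of $S$ for the interval $[0,c_0]$, and let $\Pi$ be the orthogonal projection onto $E$. Then
\begin{align}\label{eq:S}
I-\Pi\preceq S/c_0\qquad\text{and}\qquad k:=\dim E\le2n.
\end{align}
The first claim is immediate. For the second, take orthonormal $u_1,\dots,u_l\in E$. The vector $W=(u_1,\dots,u_l)$ is isotropic, and it is log-concave by Fact~\ref{fact:basic}. With $w=\E[W\mid A]$ we have $\E[|W-w|^2\mid A]\le c_0l$. Markov's inequality and Eq.~\eqref{eq:smallball} give
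\[
e^{-n}/4\le\Pr(A)/2\le\Pr\big(|W-w|^2\le2c_0l\big)\le e^{-l}.
\]
Hence $l\le n+\ln4\le2n$.

In the invariant case we choose $c$ differently. The set of all $c\in C(D)$ with $\Pr(\ninf{f-c}\le2\epsilon)\ge e^{-n}/2$ is nonempty, closed and invariant, and it is convex by Fact~\ref{fact:basic}. Averaging one of its elements over the group shows that it contains an invariant function, which we use as $c$. Both $K_f$ and $K_{Z_0}$ are then invariant. So for each group element $g$, the map $v_x\mapsto v_{gx}$ extends to a unitary operator that commutes with $S$, and hence with $\Pi$.

\paragraph{Step 2: choosing the input distribution.} Let $\lambda=\epsilon^2/n^2$. For a distribution $\nu$ on $D$, define
\[
\Sigma=\int v_x\otimes v_x\,d\nu(x),\qquad R=(I+\Sigma/\lambda)^{-1},\qquad T=R\Pi(\Pi R\Pi)^{-1}\Pi R,
\]
where the last inverse is taken on $E$, and $T=0$ if $k=0$. Equivalently, $T=R^{1/2}QR^{1/2}$, where $Q$ is the orthogonal projection onto $R^{1/2}E$. Thus $0\preceq R-T\preceq I$ and $(R-T)\Pi=0$, which imply $R-T\preceq I-\Pi$. Using Eq.~\eqref{eq:S} and $\Sigma\preceq\lambda R^{-1}$, we get
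\begin{align}\label{eq:R}
R\preceq S/c_0+T\qquad\text{and}\qquad\tr(T\Sigma)\le\lambda\tr Q=\lambda k.
\end{align}

We claim that $\nu$ can be chosen so that
\begin{align}\label{eq:design}
\dotp{v_x}{Tv_x}\le\tr(T\Sigma)\le\lambda k\qquad\text{for all }x\in D.
\end{align}
In the invariant case, take the invariant measure. Then $T$ commutes with the group, so $\dotp{v_x}{Tv_x}$ is constant in $x$ and equals its average $\tr(T\Sigma)$. In general, we follow the argument of \citet{kw} and let $\nu$ minimize $\ln\det(\Pi R\Pi|_E)$. A minimizer exists because this function is weakly continuous in $\nu$ and $D$ is compact. The derivative of $R$ along $(1-s)\nu+s\delta_x$ at $s=0$ is $-R(v_x\otimes v_x-\Sigma)R/\lambda$. The derivative of the objective is therefore $(\tr(T\Sigma)-\dotp{v_x}{Tv_x})/\lambda$. It is nonnegative at a minimizer, which proves Eq.~\eqref{eq:design}.

Write $T=\sum_{i=1}^kt_i\otimes t_i$ and set $G(x)=\sum_ig_i\dotp{t_i}{v_x}$, where $g\sim\calN(0,I_k)$ is independent of $Z_0$. By Cauchy--Schwarz and Eq.~\eqref{eq:design}, $\E\ninf G\le\sqrt k\cdot\sqrt{\lambda k}\le2\epsilon$. The centered log-concave field $Z=Z_0/\sqrt{c_0}+G$ thus satisfies
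\begin{align}\label{eq:Z}
\E\ninf Z\lesssim\epsilon\qquad\text{and}\qquad K_Z(x,x')=\dotp{v_x}{(S/c_0+T)v_{x'}}.
\end{align}

\paragraph{Step 3: the covariance of the error.} Let $w_i=\lambda^{-1/2}R^{1/2}v_{x_i}$. Then $\E\,w_i\otimes w_i=I-R\preceq I$, and Eqs.~\eqref{eq:R} and~\eqref{eq:design} give
\[
|w_i|^2\le\frac{16\epsilon^2/c_0+\lambda k}{\lambda}\lesssim n^2.
\]
By Lemma~\ref{lem:bernstein} and Eq.~\eqref{eq:m}, with probability at least $1-\delta$ we have $R+\frac1m\sum_iw_i\otimes w_i\succeq I/2$. In terms of $\hat\Sigma=\frac1m\sum_iv_{x_i}\otimes v_{x_i}$, this says that
\begin{align}\label{eq:emp}
(I+\hat\Sigma/\lambda)^{-1}\preceq2R.
\end{align}

Fix inputs for which Eq.~\eqref{eq:emp} holds, and let $Y=f-\hat f$. This field is linear in $(f,\xi_1,\dots,\xi_m)$, so it is centered and log-concave. Consider a finite combination $v=\sum_js_jv_{z_j}$. Since $\hat f(z)$ is the $L_2$-projection of $f(z)$ onto the span of the labels, and since $\sigma^2\le m\lambda$ by Eq.~\eqref{eq:m},
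\begin{align*}
\Var\Big(\sum_js_jY(z_j)\Big)&=\min_{\gamma\in\R^m}\Big\{\Big|v-\sum_i\gamma_iv_{x_i}\Big|^2+\sigma^2|\gamma|^2\Big\}\\
&\le\min_{\gamma\in\R^m}\Big\{\Big|v-\sum_i\gamma_iv_{x_i}\Big|^2+m\lambda|\gamma|^2\Big\}=\dotp{v}{(I+\hat\Sigma/\lambda)^{-1}v}.
\end{align*}
By Eqs.~\eqref{eq:emp}, \eqref{eq:R} and~\eqref{eq:Z}, we conclude that $K_Y\preceq2K_Z$.

\paragraph{Step 4: from covariance to supremum.} Let $\Delta=\E\ninf Y$, which is finite by Fact~\ref{fact:basic}. The estimate $\hat f$ lies in the span $U$ of the $m$ functions $K_f(x_i,\cdot)$, so $\E\dist(Y,\calC+U)\le\epsilon$. Discretizing $U$ by Lemma~\ref{lem:round} gives
\[
H_Y(\epsilon+\Delta/16)\le n+Cm\lesssim m.
\]
Theorem~\ref{thm:compare}, applied to $Y$ and $\sqrt2Z$, now yields $\Delta\le8\epsilon+\Delta/2+C\epsilon\ln^4m$. Rearranging proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:compare}}

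We first show that the noise operator has small approximate rank on the functions of a short description.

\begin{lemma}\label{lem:lowrank}
Let $\mu$ and $P_t$ be as in Lemma~\ref{lem:semigroup}, and let $n\ge2$. If a measurable function $a:\R^N\to\R^N$ takes at most $e^n$ values, then there is a subspace $F\subset\R^N$ such that
\[
\ln(\dim F+1)\lesssim\ln^2n\qquad\text{and}\qquad\int|\Pi_{F^\perp}P_1a|^2\,d\mu\le\frac4{n^4}\int|a|^2\,d\mu.
\]
Here $P_1$ acts on each coordinate, and $\Pi_{F^\perp}$ is the orthogonal projection onto $F^\perp$.
\end{lemma}

\begin{proof}
Let $A_j$ be the level sets of $a$ that have positive measure $\pi_j$. The functions $e_j=\mathbf 1_{A_j}/\sqrt{\pi_j}$ form an orthonormal basis of a subspace $\mathcal A\subset L_2(\mu)$. Take $t=\ln n$. By Lemma~\ref{lem:semigroup}(b) and H\"older's inequality, the Hilbert--Schmidt norm of $P_t$ on $\mathcal A$ satisfies
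\[
\big\|P_t|_{\mathcal A}\big\|_{\rm HS}^2\le\sum_j\|e_j\|_{L_{1+1/n}}^2=\sum_j\pi_j^{1-2/(n+1)}\le(e^n)^{2/(n+1)}\le e^2.
\]

Let $\Lambda=2\ln n$, and let $\mathcal E$ be the spectral projection of $-L$ for $[0,\Lambda]$. The spectral theorem gives
\[
\|P_1(I-\mathcal E)\|_{\rm op}\le e^{-\Lambda}=n^{-2},\qquad
\big\|P_1\mathcal E|_{\mathcal A}\big\|_{\rm HS}\le e^{\Lambda t}\big\|P_t|_{\mathcal A}\big\|_{\rm HS}\le e^{1+2\ln^2n}.
\]
So $P_1\mathcal E|_{\mathcal A}$ has at most $M=n^4e^{2+4\ln^2n}$ singular values above $n^{-2}$. Discarding the others gives an operator $B:\mathcal A\to L_2(\mu)$ of rank at most $M$ with $\|P_1|_{\mathcal A}-B\|_{\rm op}\le2n^{-2}$.

Each coordinate of $a$ lies in $\mathcal A$. Applying $B$ to each coordinate gives $\int|P_1a-Ba|^2d\mu\le4n^{-4}\int|a|^2d\mu$. If $(g_i)$ is a basis of the range of $B$, then $(Ba)(y)=\sum_ig_i(y)w_i$ for fixed vectors $w_i\in\R^N$. Take $F$ to be their span.
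\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:compare}]
It suffices to prove the following statement in $\R^N$. For any norm $\|\cdot\|$, any set $\calC=\{c_j\}$ of at most $e^n$ points, and centered log-concave vectors with $\Cov Y\preceq\Cov Z$,
\begin{align}\label{eq:goal}
\E\|Y\|\le8\epsilon_0+Cr\ln^4n,\qquad\text{where }\epsilon_0=\E\min_j\|Y-c_j\|\text{ and }r=\E\|Z\|.
\end{align}
The theorem then follows by restricting to finite subsets of a countable dense subset of $D$ and using monotone convergence.

Adding a small independent Gaussian vector to $Z$ changes $r$ arbitrarily little, so we may assume $\Cov Y\prec\Cov Z$. After a linear change of variables, $Z$ is isotropic. We may also assume that the law $\mu$ of $Y$ is regular. Indeed, convolve $\mu$ with $\calN(0,sI)$, multiply the density by $e^{-s|y|^2/2}$, normalize and recenter. The result is regular, and as $s\to0$ it converges to $\mu$ weakly and with its second moments. Its covariance is eventually at most $I$, and both sides of Eq.~\eqref{eq:goal} converge.

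Let $B_*$ be the unit ball of the dual norm. By Eq.~\eqref{eq:borell},
\begin{align}\label{eq:dual}
|u|=(\E\dotp Zu^2)^{1/2}\lesssim\E|\dotp Zu|\le r\qquad\text{for all }u\in B_*.
\end{align}

\paragraph{Step 1: smoothing a norming functional.} Let $J=J(Y)$ be the index of the nearest codeword, with ties broken by index. Choose $a_j\in B_*$ with $\dotp{c_j}{a_j}=\|c_j\|$, and set $a(y)=a_{J(y)}$. The triangle inequality gives
\[
\E\dotp{Y}{a(Y)}\ge\E\|Y\|-2\epsilon_0.
\]
Let $b=P_1a$. Since $P_1$ is Markov, $b$ takes values in $B_*$. Since $P_1$ is self-adjoint, Lemma~\ref{lem:semigroup}(a) gives
\[
\E\dotp{Y}{b(Y)}=e^{-1}\,\E\dotp{Y}{a(Y)}.
\]
For each index $j$ of positive probability, let $b_j=\E[b(Y)\mid J=j]\in B_*$. The vector $b(Y)-b_J$ has conditional mean zero given $J$, so
\[
\E\dotp{Y}{b(Y)-b_J}=\E\dotp{Y-c_J}{b(Y)-b_J}\le2\epsilon_0.
\]
Combining the last three displays,
\begin{align}\label{eq:smooth}
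\E\|Y\|\le(2+2e)\epsilon_0+e\,\E\dotp{Y}{b_J}.
\end{align}

\paragraph{Step 2: reducing the dimension.} Let $F$ be the subspace that Lemma~\ref{lem:lowrank} provides for $a$. By Jensen's inequality and Eq.~\eqref{eq:dual}, $\E|\Pi_{F^\perp}b_J|^2\lesssim r^2/n^4$. Call $j$ \emph{good} if $|\Pi_{F^\perp}b_j|\le r/n$. By Markov's inequality, $J$ fails to be good with probability at most $C/n^2$. Define the seminorm
\[
p(y)=\max_{j\text{ good}}|\dotp{y}{b_j}|\le\|y\|,
\]
with $p=0$ if no index is good. Cauchy--Schwarz and Eqs.~\eqref{eq:max} and~\eqref{eq:dual} give
\begin{align}\label{eq:good}
\E\dotp{Y}{b_J}\le\E\,p(Y)+\frac Cn\Big(\E\max_j\dotp{Y}{b_j}^2\Big)^{1/2}\le\E\,p(Y)+Cr.
\end{align}
Applying Eq.~\eqref{eq:max} to the vectors $\Pi_{F^\perp}b_j$ with $j$ good shows that
\[
\E\,p(\Pi_{F^\perp}Y)\lesssim r\qquad\text{and}\qquad\E\,p(\Pi_{F^\perp}Z)\lesssim r.
\]

\paragraph{Step 3: comparing inside $F$.} The second of these bounds gives $\E\,p(\Pi_FZ)\le\E\,p(Z)+Cr\lesssim r$. The vectors $\Pi_FY$ and $\Pi_FZ$ are centered and log-concave in $F$, and their covariances are ordered. By Eq.~\eqref{eq:finitecompare},
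\[
\E\,p(Y)\le\E\,p(\Pi_FY)+Cr\lesssim\ln^2(\dim F+1)\,\E\,p(\Pi_FZ)+r\lesssim r\ln^4n.
\]
Together with Eqs.~\eqref{eq:smooth} and~\eqref{eq:good} and the bound $2+2e<8$, this proves Eq.~\eqref{eq:goal}.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

The two results of this section apply to randomized adaptive algorithms that know the prior. Their proofs are in Appendices~\ref{app:converse} and~\ref{app:tight}.

\paragraph{Description length is a lower bound for every prior.} A noisy sample carries a limited amount of information, so a successful algorithm can be turned into a short code. This direction is a standard random coding argument and does not use log-concavity.

\begin{theorem}\label{thm:converse}
Let $f$ be any field with $\E\ninf f^2\le B^2$, and let $\sigma,\epsilon>0$. If an algorithm has expected $L_\infty$-error at most $\epsilon$ using $m\ge1$ samples, then
\[
H_f(4\epsilon)\lesssim m\ln\Big(2+\frac B\sigma+\frac B\epsilon\Big).
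\]
\end{theorem}

\paragraph{The quadratic dependence is necessary.} Theorems~\ref{thm:main} and~\ref{thm:converse} place the noisy sample complexity of each log-concave prior between the first and second powers of its description length. The second power is attained, even without noise.

\begin{theorem}\label{thm:tight}
For every integer $p\ge1$, every $\epsilon>0$ and every $A\ge1$, there is a log-concave field $f$ on a finite domain with $H_f(\epsilon)\lesssim p\ln(2A)$ and the following property. For every $\sigma\ge0$, any algorithm with expected $L_\infty$-error at most $A\epsilon$ needs
\[
m\gtrsim\frac{p^2}{A^2}\Big(1+\frac{\sigma^2}{\epsilon^2}\Big)
\]
samples.
\end{theorem}

Taking $A$ to be polylogarithmic shows that both terms of Eq.~\eqref{eq:m} are optimal up to logarithmic factors. The hard instance is a random linear function plus independent bounded perturbations at all points. An encoder can ignore the perturbations, but to a learner they act as noise.

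\section{Conclusion}

Under a log-concave prior, a function can be recovered in $L_\infty$ from polynomially many noisy samples exactly when it can be described in $L_\infty$ with polynomially many bits. Kernel ridge regression achieves this with a quadratic overhead, which is the best possible. Three questions remain open.
\begin{enumerate}
\item Can the factor $\ln^4m$ in the error be replaced by a constant if $\poly(n)$ samples are allowed? This matters for very rough priors: when $H_f(\epsilon)$ is exponential in $1/\epsilon$, the bound of Theorem~\ref{thm:main} does not tend to zero.
\item Can a good input distribution be computed efficiently for priors without symmetry?
\item Which property of a prior can replace log-concavity? Networks with random hidden weights are in general not log-concave as random functions.
\end{enumerate}

\appendix
\section{Missing Proofs}

\subsection{Proof of Lemma~\ref{lem:semigroup}}\label{app:semigroup}

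\paragraph{Step 1: the moment map.} We construct a smooth function $\psi$ with $\beta^{-1}I\preceq\nabla^2\psi\preceq\alpha^{-1}I$ such that $e^{-\psi}$ is a probability density and $\nabla\psi$ pushes it forward to $\mu$. The existence of moment maps is due to \citet{cek}, and Hessian bounds of this type are known \citep{kla,fm}. We include a short argument that gives both.

Let $\mathcal K$ be the set of convex functions $\varphi$ with $\varphi(0)=0$, $\nabla\varphi(0)=0$ and $\beta^{-1}I\preceq\nabla^2\varphi\preceq\alpha^{-1}I$ in the sense of distributions. It is convex, and compact under locally uniform convergence. For $\varphi\in\mathcal K$, let $\rho_\varphi$ be the probability measure proportional to $e^{-\varphi}$, and let $\nabla u$ be the Brenier map from $\rho_\varphi$ to $\mu$.

The contraction theorem of \citet{caf00} says that a Brenier map is $\sqrt{s/t}$-Lipschitz if the Hessian of the source potential is at most $sI$ and that of the target potential is at least $tI$. So $\nabla u$ is $\alpha^{-1}$-Lipschitz and its inverse is $\beta$-Lipschitz. Let $z$ be the minimizer of $u$. Then $\Gamma\varphi=u(\cdot+z)-u(z)$ belongs to $\mathcal K$.

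The map $\Gamma$ is continuous. Indeed, if $\varphi_j\to\varphi$, then $\rho_{\varphi_j}\to\rho_\varphi$ together with all moments. The corresponding minimizers $z_j$ are bounded, because $|\nabla u_j(y)|\ge|y-z_j|/\beta$ while $\int|\nabla u_j|^2d\rho_{\varphi_j}=\int|y|^2d\mu$. Any limit point of $(z_j,\Gamma\varphi_j)$ gives a convex function whose gradient pushes $\rho_\varphi$ to $\mu$. By uniqueness of the Brenier map, this limit point is $(z,\Gamma\varphi)$.

The Schauder--Tychonoff theorem now gives a fixed point $\varphi$. For this $\varphi$, the map $\nabla\varphi(\cdot-z)$ pushes $\rho_\varphi$ to $\mu$. Since $\mu$ is centered and $\int\nabla\varphi\,d\rho_\varphi=0$,
\[
0=\int\dotp{\nabla\varphi(y)-\nabla\varphi(y-z)}{z}\,d\rho_\varphi(y)\ge|z|^2/\beta.
\]
Hence $z=0$, and we take $\psi=\varphi+\ln\int e^{-\varphi}$. The change of variables formula reads
\begin{align}\label{eq:MA}
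\ln\det\nabla^2\psi=V(\nabla\psi)-\psi.
\end{align}
The right-hand side is locally Lipschitz and $\psi$ is strongly convex. Interior regularity \citep{caf90} and Schauder estimates show that $\psi$ is smooth.

\paragraph{Step 2: the diffusion.} Equip $\R^N$ with the Riemannian metric $\nabla^2\psi$ and the measure $e^{-\psi}dy$. The Hessian bounds make this manifold complete. By \citet[Lemma 2.1 and Theorem 4.3]{kol}, its weighted Laplacian is
\[
Lg=\tr\big((\nabla^2\psi)^{-1}\nabla^2g\big)-\dotp{\nabla V(\nabla\psi)}{\nabla g},
\]
and its Bakry--\'Emery tensor is at least
\[
\tfrac12\nabla^2\psi+\tfrac12\nabla^2\psi\cdot\nabla^2V(\nabla\psi)\cdot\nabla^2\psi\succeq\tfrac12\nabla^2\psi.
\]

On a complete weighted manifold of total mass one, $L$ is essentially self-adjoint on $C_c^\infty$ and generates a Markov semigroup. If the Bakry--\'Emery tensor is at least $\kappa>0$ times the metric, then $P_t$ is a contraction from $L_p$ to $L_q$ whenever $p>1$ and $q-1\le e^{2\kappa t}(p-1)$ \citep[Sections 3.2, 5.2 and 5.7]{bgl}. Taking $\kappa=1/2$ and $q=2$ gives (b).

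Differentiating Eq.~\eqref{eq:MA} gives $L(\partial_i\psi)=-\partial_i\psi$. The function $\partial_i\psi$ is square integrable, so essential self-adjointness places it in the domain of $L$. Hence $P_t\partial_i\psi=e^{-t}\partial_i\psi$. Finally, we transfer the semigroup to $L_2(\mu)$ by the diffeomorphism $\nabla\psi$. This turns $\partial_i\psi$ into the $i$-th coordinate function and proves (a). \qed

\subsection{Proofs of Corollaries~\ref{cor:char} and~\ref{cor:classes}}\label{app:cor}

We first average the bound of Theorem~\ref{thm:main} over the inputs. Let $B=\E\ninf f$. For \emph{any} fixed inputs, the error $Y=f-\hat f$ satisfies $K_Y\preceq K_f$. Step 4 of the proof, with $f-\bar f$ in place of $\sqrt2Z$, then gives $\E\ninf Y\lesssim\epsilon+B\ln^4m$. We use this bound on the event of probability $\delta=1/(2+B/\epsilon)$ that the theorem excludes. For $\sigma=1$, $\epsilon<1/2$ and $n\ge\max\{2,H_f(\epsilon)\}$, the result is
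\begin{align}\label{eq:average}
\E\ninf{f-\hat f}\lesssim\epsilon\ln^4m\qquad\text{for}\qquad m=\Big\lceil Cn^2\big(\epsilon^{-2}+\ln n+\ln(2+B/\epsilon)\big)\Big\rceil.
\end{align}
Suppose $B$ and $H_f(\epsilon)$ are at most $\poly(d,1/\epsilon)$. To reach error $\epsilon$, we apply Eq.~\eqref{eq:average} at accuracy $\epsilon'=\epsilon/(C'\ln^4(2d/\epsilon))$, where $C'$ depends only on the polynomials. This uses $\widetilde O((1+H_f(\epsilon'))^2/\epsilon^2)$ samples.

\begin{proof}[Proof of Corollary~\ref{cor:char}]
We have just shown that (b) implies (c). Clearly (c) implies (a). Theorem~\ref{thm:converse} and Eq.~\eqref{eq:borell} show that (a) implies (b).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:classes}]
It suffices to bound the $L_\infty$ metric entropy of $\calF$. All three bounds are standard.

(a) Given a convex combination of neurons, average $k$ independent neurons drawn according to its weights. By symmetrization and the contraction inequality \citep[Theorem 4.12]{lt}, the expected $L_\infty$-distance to the combination is at most $8/\sqrt k$. Take $k=\lceil C/\epsilon^2\rceil$ and round each $(w,b)$ to a net of size $(C/\epsilon)^{d+1}$. This gives $H_f(\epsilon)\lesssim d\epsilon^{-2}\ln(1/\epsilon)$.

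(b) Let $G$ be the Gaussian field whose covariance is the reproducing kernel. Dudley's bound gives $(\E\ninf G)^2=O(d\ln(2d))$. The dual Sudakov inequality \citep[Section 3.3]{lt} then gives $H_f(\epsilon)\lesssim(\E\ninf G)^2/\epsilon^2=\widetilde O(d/\epsilon^2)$.

(c) By \citet{abch}, the entropy is at most $C(1+\mathrm{fat}_{\epsilon/C}(\calF))\ln^2(2^d/\epsilon)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:converse}}\label{app:converse}

Let $s=\max\{2\sigma,B^2/\epsilon\}$. Let $Q$ be the law of the output when the algorithm receives independent $\calN(0,s^2)$ labels, and let $Q_h$ be its law when the ground-truth is $h$. For $|u|\le s$, the ratio of the densities of $\calN(u,\sigma^2)$ and $\calN(0,s^2)$ at $y$ is
\[
\frac s\sigma\exp\Big(\frac{y^2}{2s^2}-\frac{(y-u)^2}{2\sigma^2}\Big)\le\frac s\sigma\exp\Big(\frac{u^2+(y-u)^2}{s^2}-\frac{(y-u)^2}{2\sigma^2}\Big)\le\frac{es}\sigma.
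\]
Hence $Q_h\le\Lambda Q$ with $\Lambda=(es/\sigma)^m$ whenever $\ninf h\le s$. Let $r(h)$ be the expected error on $h$, so that $\E\,r(f)\le\epsilon$. For such $h$, Markov's inequality shows that the closed ball of radius $2r(h)$ around $h$ has $Q$-measure at least $1/(2\Lambda)$.

Let $\calC$ consist of the zero function and $\lceil2\Lambda\ln(2+B/\epsilon)\rceil$ independent draws from $Q$. If $\ninf h\le s$, all the draws miss the ball around $h$ with probability at most $(2+B/\epsilon)^{-1}$. We use the zero codeword in that case, and also when $\ninf f>s$. Averaging over $f$ and $\calC$,
\[
\E\dist(f,\calC)\le2\,\E\,r(f)+\frac{\E\ninf f}{2+B/\epsilon}+\frac{\E\ninf f^2}{s}\le4\epsilon.
\]
Some realization of $\calC$ does at least as well, and $\ln|\calC|\lesssim m\ln(2+B/\sigma+B/\epsilon)$. \qed

\subsection{Proof of Theorem~\ref{thm:tight}}\label{app:tight}

Let $D$ be a finite $1/2$-net of $\mathbb S^{p-1}$, so that $\max_{x\in D}|\dotp ux|\ge|u|/2$ for all $u\in\R^p$. Define
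\[
f(x)=\dotp\theta x+h(x),\qquad\theta\sim\calN(0,\tau^2I_p),\qquad\tau\sqrt p=C_1A\epsilon,
\]
where $C_1$ is a large absolute constant. The variables $h(x)$ are independent of each other and of $\theta$, with density $(2/\epsilon)\cos^2(\pi t/\epsilon)$ on $[-\epsilon/2,\epsilon/2]$. This density is log-concave and continuously differentiable on $\R$, and its Fisher information is $4\pi^2/\epsilon^2$. The field $f$ is log-concave and within $\epsilon/2$ of a $p$-dimensional space, and $\E\ninf f\le(C_1A+1)\epsilon$. Lemma~\ref{lem:round} gives $H_f(\epsilon)\lesssim p\ln(2A)$.

The algorithm can be simulated from $m$ adaptive observations $\dotp\theta{x_i}+\zeta_i$ with i.i.d.\ noise $\zeta_i$, in two ways. In the first, $\zeta_i\sim\calN(0,\sigma^2)$ and the simulator generates $h$. In the second, $\zeta_i$ has the density above; the simulator reuses the first answer at each repeated point and adds the Gaussian noise itself. Both preserve the joint law of $\theta$ and the output $g$. We choose the one whose noise has the smaller Fisher information, $\mathcal I=\min\{\sigma^{-2},4\pi^2\epsilon^{-2}\}$.

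The scores of successive observations are martingale differences, so the Fisher information matrix of the experiment has trace at most $m\mathcal I$. Let $\hat\theta$ be the posterior mean given the observations and all the internal randomness of the simulation. The van Trees inequality \citep{gl} gives
\[
\E|\theta-\hat\theta|^2\ge\frac{p^2}{p/\tau^2+m\mathcal I}.
\]

Suppose $m\le p/(\tau^2\mathcal I)$. Then $\E|\theta-\hat\theta|^2\ge p\tau^2/2$. Also $\E|\theta-\hat\theta|^4\le16\,\E|\theta|^4\le48p^2\tau^4$, so H\"older's inequality gives $\E|\theta-\hat\theta|\ge\tau\sqrt p/20=C_1A\epsilon/20$. On the other hand, the triangle inequality and the conditional Jensen inequality give
\[
\tfrac12\,\E|\theta-\hat\theta|\le\E\ninf{\dotp{\theta-\hat\theta}{\cdot}}\le2\,\E\ninf{\dotp\theta\cdot-g}\le2(A\epsilon+\epsilon/2)\le3A\epsilon.
\]
For $C_1>120$ this is a contradiction. Hence $m>p^2/(C_1^2A^2\epsilon^2\mathcal I)\gtrsim p^2(1+\sigma^2/\epsilon^2)/A^2$. \qed

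\section{Helper Lemmas}

\begin{lemma}\label{lem:round}
Let $Y$ be a log-concave field and $\Delta=\E\ninf Y$. Let $\calC\subset C(D)$ be finite and nonempty, and let $U\subset C(D)$ be a subspace of dimension at most $m$, where $m\ge1$. If $\E\dist(Y,\calC+U)\le\epsilon$, then for every $\eta\in(0,1]$,
\[
H_Y(\epsilon+\eta\Delta)\le\ln|\calC|+Cm\ln(2/\eta).
\]
\end{lemma}

\begin{proof}
We may assume $\Delta>0$. By Eq.~\eqref{eq:borell}, $\E\ninf Y^2\le C_2\Delta^2$ for an absolute constant $C_2$. Set $s=2C_2\Delta/\eta$. For each $c\in\calC$, the set $\{g\in c+U:\ninf g\le2s\}$ has an $(\eta\Delta/2)$-net of size at most $(C/\eta^2)^m$. Let $\calC'$ be the union of these nets and $\{0\}$.

Suppose $\ninf Y\le s$. If a nearest point of $\calC+U$ has norm above $2s$, then $0$ is closer to $Y$ than that point. Otherwise that point is within $\eta\Delta/2$ of $\calC'$. In both cases $\dist(Y,\calC')\le\dist(Y,\calC+U)+\eta\Delta/2$. When $\ninf Y>s$ we use the zero codeword, which contributes at most $\E\ninf Y^2/s\le\eta\Delta/2$ to the expectation.
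\end{proof}

\begin{lemma}[Consequence of {\citealp[Theorem 3.1 and Section 3.2]{minsker}}]\label{lem:bernstein}
Let $w_1,\dots,w_m$ be i.i.d.\ vectors in a separable Hilbert space with $|w_i|^2\le\kappa$ and $\E\,w_i\otimes w_i\preceq I$, where $\kappa\ge1$. Then
\[
\Pr\Big(\Big\|\frac1m\sum_{i=1}^mw_i\otimes w_i-\E\,w_1\otimes w_1\Big\|_{\rm op}>\frac12\Big)\le C\kappa\exp\Big(-\frac m{C\kappa}\Big).
\]
\end{lemma}

\begin{proof}
The operators $X_i=w_i\otimes w_i-\E\,w_i\otimes w_i$ have norm at most $\kappa$. The operator $\sum_i\E X_i^2$ has norm at most $m\kappa$ and trace at most $m\kappa^2$. The cited Bernstein inequality, whose prefactor is a constant times the ratio of these two bounds, gives the claim at deviation $m/2$ when $m\ge C\kappa$. For smaller $m$ the claim is trivial.
\end{proof}

\end{document}
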